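# Sufficiency of the stochastic maximum principle without concavity in the state for accurately observed control systems with delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partially observed control of a nonlinear stochastic differential equation with state delay. The control takes values in a compact convex set, enters the drift affinely through the noise channel, and has a strongly convex cost. The other coefficients are smooth, and no concavity in the state is assumed.

We bound the optimality gap of every admissible control by its defect in the maximum principle plus the probability that a conditional filtering error exceeds a fixed threshold. The constants do not depend on the sensor. If the sensor keeps this error below the threshold, then there is a unique optimal control adapted to the observations, the maximum principle is necessary and sufficient, and damped successive approximations converge geometrically from any initial control.

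We verify this condition for suitable sensors of large gain $\kappa$ in three cases: linear dynamics with any delay, bounded nonlinear drift with short delay, and bounded nonlinear drift with an additive delay term measured at sufficiently many lags. For general nonlinear dynamics and any delay, a strongly monotone sensor of the present state makes every extremal optimal up to $O(e^{-c\kappa^2})$. Two examples show that a large gain alone is not enough, and that the result fails for delayed controls.

**AMS Subject Classification:** 93E20, 93E11, 49K45, 34K50.

## 1 Introduction

The subject of this paper is the converse of the maximum principle for partially observed systems with delay. Necessary conditions are well developed. For partially observed diffusions we refer to Bensoussan [4] and Tang [19]. Chen and Wu [7] and Øksendal, Sulem and Zhang [15] treated systems with delay. Zhang, Li and Xiong [20] combined the two features and obtained a system consisting of a delayed state equation, an anticipated adjoint equation and a conditional maximum condition.

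To use such a system, one has to know that it has a solution, that the solution is optimal, and how to approximate it. The usual sufficient conditions require concavity of the terminal reward, and of the Hamiltonian in the state and the control; see Baghery and Øksendal [2], the paper [15], and the recent work of Liu and Wang [14]. This excludes most nonlinear drifts. Under partial observation it also excludes most nonlinear sensors, because the Hamiltonian contains the observation function multiplied by an adjoint process of unknown sign. In [20] a second-order criterion is proposed in order to avoid concavity. It addresses local optimality only, and numerical approximation of the optimality system is left there as an open problem.

Existence is a separate difficulty. Fleming and Pardoux [10] obtain optimal controls in a wider class, whose members need not be adapted to the observations. As for approximation, Kerimkulov, Šiška and Szpruch [13] study successive approximations under full information, and their rate of convergence to the global optimum uses convexity. Under partial information, Bayer et al. [3] assess computed policies a posteriori by duality.

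Global results without concavity are known in other settings. For fully observed nondegenerate Markov systems they can be deduced from uniqueness for forward-backward equations, as in Delarue [9]. Fuhrman, Masiero and Tessitore [11] solve fully observed delay problems by backward equations. Bhandari and Russo [5] prove gradient domination for Markov decision processes when the policy class is closed under policy improvement. Azizzadenesheli, Yue and Anandkumar [1] give bounds for partially observed decision processes which contain an approximation error. Zheng and Tang [21] exclude spurious local minima in full-order linear-quadratic Gaussian control.

In this paper we show that accuracy of the sensor can replace concavity in the state. We consider smooth control-affine systems with state delay, in which the control acts through the noise channel, is bounded, and has a strongly convex cost. The state noise and the observation noise are independent. Unlike [20], we allow no jumps, no control in the diffusion coefficient and no delay in the control.

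Comparison with the fully observed problem suggests that extremals are nearly optimal when the filtering error is small. We prove that below a fixed positive level of conditional filtering error there is exactly one extremal, and that it is exactly optimal among observation-adapted controls. The horizon and the size of the nonconcavity are arbitrary, although the required accuracy depends on them. We are not aware of an earlier result of this kind for problems with a nonlinear filter.

The proof uses the change-of-measure formulation of Davis and Varaiya [8] and a continuous-time form of the performance difference identity of Kakade and Langford [12]. The obstacle is that changing the control also changes the filter. Two estimates handle this effect. The first bounds the unobserved part of the adjoint process, with no regularity assumption on the control. The second is a maximal inequality for the conditional second moment of a likelihood ratio minus one. Together they show that the change of the filter contributes only a small multiple of the squared distance between the controls, which the convex control cost absorbs.

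The paper is organized as follows. Section 2 formulates the problem and states the main inequality, which is proved in Section 3. Section 4 derives sufficiency, existence and convergence, and verifies the accuracy condition. Section 5 contains two examples.

## 2 The model

Let $0\le\delta\le T$. We consider the state equation

$$
\begin{cases}
dx(t)=\big(b(t)+\sigma(t)\beta(t)v(t)\big)dt+\sigma(t)\,dB^v(t), & t\in[0,T],\\
x(t)=\xi(t), & t\in[-\delta,0],
\end{cases}\tag{2.1}
$$

and the observation

$$
dY(t)=h(t,X(t))\,dt+dW(t),\qquad Y(0)=0. \tag{2.2}
$$

Here $b(t)$ stands for $b(t,x(t),x(t-\delta))\in\mathbb R^n$, and likewise for $\sigma\in\mathbb R^{n\times m}$, $\beta\in\mathbb R^{m\times k}$ and the running reward $\ell$. The sensor may read finitely many past values:

$$X(t)=\big(x(t-\delta_0),\dots,x(t-\delta_N)\big),\qquad 0=\delta_0\le\dots\le\delta_N=\delta .$$

The set $\mathcal U_{ad}$ of admissible controls consists of all $U$-valued processes that are progressively measurable for the augmented filtration $(\mathcal G_t)$ of $Y$. Controls that agree almost everywhere are identified.

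**Hypothesis 2.1.** The functions $b,\sigma,\beta,\ell$ and the terminal reward $\varphi$ are measurable and twice continuously differentiable in the state variables. Their first and second derivatives are bounded by $K_0$, and so are $\sigma$, $\beta$, $b(\cdot,0,0)$ and $\ell(\cdot,0,0)$. The initial path $\xi$ is deterministic and continuous. The set $U\subset\mathbb R^k$ is nonempty, compact and convex. The control cost $L:U\to\mathbb R$ is continuous, and $L(v)-\frac\mu2|v|^2$ is convex for some $\mu>0$.

**Hypothesis 2.2.** The function $h$ is measurable and continuously differentiable in $X$. Its derivative and $h(\cdot,0)$ are bounded.

We call a constant *structural* if it depends only on $T,n,m,k,K_0,U,L,\mu$. Such a constant does not depend on $\delta$, on $\xi$, on the sensor or on the controls. The letter $K$ denotes a structural constant which may vary between occurrences.

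We construct the system by a change of measure. Under a reference probability $\mathbb P$, let $w$ and $Y$ be independent Brownian motions with augmented filtration $(\mathcal F_t)$. Let $x$ solve

$$dx(t)=b(t)\,dt+\sigma(t)\,dw(t),\qquad x=\xi\ \text{ on }[-\delta,0].\tag{2.3}$$

With $\mathcal E$ denoting the stochastic exponential, put

$$\Lambda=\mathcal E\Big(\int\langle h,dY\rangle\Big)_T,\qquad d\mathbb P^v=\Lambda\,\mathcal E\Big(\int\langle\beta v,dw\rangle\Big)_T\,d\mathbb P .$$

We have $\mathbb E\Lambda=1$ because $x$ and $Y$ are independent under $\mathbb P$. Since $\beta v$ is bounded, $\mathbb P^v$ is a probability. Under $\mathbb P^v$, the processes $B^v=w-\int\beta v\,dt$ and $W=Y-\int h\,dt$ are independent Brownian motions with the martingale representation property in $(\mathcal F_t)$, and (2.1)–(2.2) hold. The problem is to maximize

$$J(v)=\mathbb E^v\Big[F-\int_0^TL(v(t))\,dt\Big],\qquad F=\int_0^T\ell(t)\,dt+\varphi(x(T)),\tag{2.4}$$

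over $\mathcal U_{ad}$. We write $J^*=\sup J$.

Fix $u\in\mathcal U_{ad}$. As in [20], we define the Hamiltonian

$$\mathcal H=\langle b+\sigma\beta v,q\rangle+\operatorname{tr}(\sigma^\top r)+\langle h,\tilde Q\rangle+\ell-L(v)$$

and the adjoint equations

$$-dP(t)=\big(\ell(t)-L(u(t))\big)dt-\langle Q,dB^u\rangle-\langle\tilde Q,dW\rangle,\qquad P(T)=\varphi(x(T)),\tag{2.5}$$

$$
\begin{cases}
-dq(t)=\displaystyle\sum_{j=0}^N\mathbf 1_{\{t+\delta_j\le T\}}\,\mathbb E^u\big[\mathcal H_{x_j}(t+\delta_j)\,\big|\,\mathcal F_t\big]dt-r\,dB^u-\bar r\,dW,\\
q(T)=\varphi_x(x(T)).
\end{cases}\tag{2.6}
$$

Here $\mathcal H_{x_j}$ is the gradient in the $j$th component of $X$, evaluated along $u$. Both equations have unique square integrable solutions; for (2.6) see Peng and Yang [16].

For a process $f$, let $\hat f(t)=\mathbb E^u[f(t)\mid\mathcal G_t]$, taken in a progressively measurable version. Define

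$$L^*(p)=\max_{v\in U}\big\{\langle p,v\rangle-L(v)\big\}.$$

The unique maximizer is $\nabla L^*(p)$. It is a $1/\mu$-Lipschitz function of $p$, and

$$L^*(p)-\langle p,v\rangle+L(v)\ge\tfrac\mu2\,|v-\nabla L^*(p)|^2,\qquad v\in U.\tag{2.7}$$

Put

$$p=\widehat{\beta^\top\sigma^\top q},\qquad u^+=\nabla L^*(p),\qquad g=L^*(p)-\langle p,u\rangle+L(u),\qquad \mathcal R(u)=\mathbb E^u\int_0^Tg\,dt .$$

Thus $u^+(t)$ maximizes the conditional expectation of the Hamiltonian given $\mathcal G_t$, and $g(t)\ge0$ is the amount by which $u(t)$ misses this maximum. We call $u$ an *extremal* if $\mathcal R(u)=0$. For differentiable $L$, this is the maximum condition of [20]:

$$\mathbb E^u\big[\langle\mathcal H_v(t),v-u(t)\rangle\,\big|\,\mathcal G_t\big]\le0\quad\text{for all }v\in U,\ \text{a.e., a.s.}\tag{2.8}$$

It remains to measure the accuracy of the sensor. Let $(V,Z)$ solve the backward equation of the fully observed problem,

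$$V(t)=F+\int_t^TL^*(\beta^\top Z)\,ds-\int_t^T\langle Z,dw\rangle,\tag{2.9}$$

and put $z=\beta^\top Z$. This equation has a Lipschitz generator and involves neither $u$ nor $h$. Lemma 3.2 below shows that $z(t)$ is a bounded Lipschitz function of the segment $x_t=(x(t+s))_{-\delta\le s\le0}$. The *conditional filtering error* is the right-continuous version of

$$e^u(t)=\mathbb E^u\Big[\int_t^T|z(s)-\hat z(s)|^2ds\,\Big|\,\mathcal G_t\Big].\tag{2.10}$$

We can now state the main result.

**Theorem 2.1.** *Let Hypotheses 2.1 and 2.2 hold. There are structural constants $\varepsilon_0>0$, $c>0$ and $C\ge1$ such that, for all $u,v\in\mathcal U_{ad}$,*

$$J(v)-J(u)+c\,\mathbb E^u\int_0^T|v-u|^2dt\le C\big(\mathcal R(u)+\Pi(u)\big),\tag{2.11}$$

*where*

$$\Pi(u)=\mathbb P^u\Big(\sup_{t\le T}e^u(t)>\varepsilon_0\Big).$$

**Remark 2.1.** The remainder in (2.11) vanishes as soon as the conditional filtering error stays below $\varepsilon_0$. This is why the theorem gives exact optimality at a positive level of observation noise.

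**Remark 2.2.** If $\sigma\sigma^\top$ is uniformly positive definite, any drift $b+Gv$ with $G$ bounded and smooth in the sense of Hypothesis 2.1 has the form (2.1). One takes $\beta=\sigma^\top(\sigma\sigma^\top)^{-1}G$.

## 3 A quantitative maximum principle

This section proves Theorem 2.1. We fix $u$ and write $B=B^u$. By (2.5), the total reward is

$$\Xi:=F-\int_0^TL(u)\,dt=J(u)+\int_0^T\langle Q,dB\rangle+\int_0^T\langle\tilde Q,dW\rangle.\tag{3.1}$$

For a coefficient $f$, put $\partial f[y](s)=\sum_jf_{x_j}(s)\,y(s-\delta_j)$, with the control held fixed. Given $t\in[0,T]$, $y_0\in\mathbb R^n$ and a bounded $(\mathcal F_s)$-progressive process $\psi$, consider the variational equation

$$dy=\big(\partial(b+\sigma\beta u)[y]+\sigma\psi\big)ds+\partial\sigma[y]\,dB,\qquad y(t)=y_0,\quad y=0\text{ before }t.\tag{3.2}$$

Apply Itô's formula to $\langle q,y\rangle$ and shift time by $\delta_j$ in the anticipated terms. This gives the duality relation

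$$
\begin{aligned}
&\mathbb E^u\Big[\langle\varphi_x,y(T)\rangle+\int_t^T\big(\partial\ell[y]+\langle\tilde Q,\partial h[y]\rangle\big)ds\,\Big|\,\mathcal F_t\Big]\\
&\qquad=\langle q(t),y_0\rangle+\mathbb E^u\Big[\int_t^T\langle\sigma^\top q,\psi\rangle\,ds\,\Big|\,\mathcal F_t\Big].
\end{aligned}\tag{3.3}
$$

The first lemma links the two adjoint equations. Its proof is Bismut's integration by parts argument, applied with the observation path held fixed.

**Lemma 3.1.** *We have $Q=\sigma^\top q$ almost everywhere. In particular, $p=\widehat{\beta^\top Q}$.*

*Proof.* Let $\psi$ be bounded and progressive, and let $x^\varepsilon$ solve (2.1) with the same process $u$ and with $B$ replaced by $B^\varepsilon=B+\varepsilon\int\psi\,dt$. Let $h^\varepsilon,\Lambda^\varepsilon,\Xi^\varepsilon$ be the corresponding quantities. By the standard differentiability theorem for stochastic equations, $(x^\varepsilon-x)/\varepsilon\to y$ uniformly in time, in all moments. Here $y$ solves (3.2) with $t=0$ and $y_0=0$.

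Under $\tilde{\mathbb P}=\Lambda^{-1}\mathbb P^u$, the pair $(B,Y)$ is a Brownian motion. Since $u$ is a functional of $Y$, the variables $\Lambda$ and $\Xi$ are functionals of $(B,Y)$. The variables $\Lambda^\varepsilon$ and $\Xi^\varepsilon$ are the same functionals of $(B^\varepsilon,Y)$. Put

$$\Gamma^\varepsilon=\mathcal E\Big(-\varepsilon\int\langle\psi,dB\rangle+\int\langle h^\varepsilon-h,dW\rangle\Big),$$

so that $\Gamma^\varepsilon(T)=\mathcal E(-\varepsilon\int\langle\psi,dB\rangle)_T\,\Lambda^\varepsilon/\Lambda$. By Girsanov's theorem under $\tilde{\mathbb P}$, the measure $\Gamma^\varepsilon(T)\mathbb P^u$ is a probability, and the law of $\Xi^\varepsilon$ under it is the law of $\Xi$ under $\mathbb P^u$. Hence

$$\mathbb E^u[\Gamma^\varepsilon(T)\Xi^\varepsilon]=\mathbb E^u\Xi.\tag{3.4}$$

Since $h$ may be unbounded, we localize before differentiating. Let $\tau=\inf\{t:|x^\varepsilon(t)-x(t)|\ge1\}\wedge T$. Then $\mathbb P^u(\tau<T)=O(|\varepsilon|^i)$ for every $i$. The integrands in $\Gamma^\varepsilon$ are bounded up to $\tau$. Thus $\Gamma^\varepsilon(\tau)$ has moments of all orders, uniformly for $|\varepsilon|\le1$, and

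$$\frac{\Gamma^\varepsilon(\tau)-1}{\varepsilon}\longrightarrow-\int_0^T\langle\psi,dB\rangle+\int_0^T\langle\partial h[y],dW\rangle\quad\text{in }L^2(\mathbb P^u).$$

Moreover,

$$\mathbb E^u\big[\Gamma^\varepsilon(T)|\Xi^\varepsilon|\mathbf 1_{\{\tau<T\}}\big]\le(\mathbb E^u\Xi^2)^{1/2}\big(\mathbb E^u[\Gamma^\varepsilon(\tau)\mathbf 1_{\{\tau<T\}}]\big)^{1/2}=o(\varepsilon).$$

By Hölder's inequality, the left side is also $o(\varepsilon)$ with $\Gamma^\varepsilon(\tau)$ in place of $\Gamma^\varepsilon(T)$. We may therefore replace $\Gamma^\varepsilon(T)$ by $\Gamma^\varepsilon(\tau)$ in (3.4), up to $o(\varepsilon)$, and differentiate. Using (3.1), we obtain

$$\mathbb E^u\int_0^T\langle Q,\psi\rangle\,dt=\mathbb E^u\Big[\langle\varphi_x,y(T)\rangle+\int_0^T\big(\partial\ell[y]+\langle\tilde Q,\partial h[y]\rangle\big)dt\Big].$$

By (3.3), the right side equals $\mathbb E^u\int_0^T\langle\sigma^\top q,\psi\rangle dt$. Since $\psi$ is arbitrary, the lemma follows. $\square$

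We next study the fully observed problem. Representations of $Z$ of the kind used below are known; see [11]. We give a proof because we need uniform Lipschitz bounds. For a continuous segment $\eta$, put

$$\|\eta\|^2=|\eta(0)|^2+|\eta(-\delta)|^2+\int_{-\delta}^0|\eta(s)|^2ds .$$

We say that the delay is *additive* if $b(t,x,x')=b_0(t,x)+b_1(x')$ and $\sigma,\beta,\ell$ do not depend on $x'$.

**Lemma 3.2.** *We have $|Z|\le K$. For almost every $t$, $z(t)=\Phi_t(x_t)$ for a deterministic function $\Phi_t$ satisfying*

$$|\Phi_t(\eta)-\Phi_t(\eta')|\le K\|\eta-\eta'\|.\tag{3.5}$$

*If the delay is additive, then also*

$$|\Phi_t(\eta)-\Phi_t(\eta')|\le K\Big(|\eta(0)-\eta'(0)|+\sup_{-\delta\le s\le0}\Big|\int_{-\delta}^s\big(b_1(\eta)-b_1(\eta')\big)ds'\Big|\Big).\tag{3.6}$$

*Proof. Step 1: boundedness.* Since $F$ has moments of all orders, so does $\int_0^T|Z|^2dt$; see [6]. Put

$$\bar u=\nabla L^*(z),\qquad \bar B=w-\int\beta\bar u\,dt,\qquad \bar{\mathbb P}=\mathcal E\Big(\int\langle\beta\bar u,dw\rangle\Big)_T\,\mathbb P .$$

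By (2.9),

$$F-\int_0^TL(\bar u)\,dt=V(0)+\int_0^T\langle Z,d\bar B\rangle.$$

Let $\bar q$ solve (2.6) under $\bar{\mathbb P}$, with $u=\bar u$ and $h=0$.

Perturb $\bar B$ to $\bar B^\varepsilon=\bar B+\varepsilon\int\psi\,dt$ as in Lemma 3.1, keeping the process $\bar u$ fixed. The perturbed state solves (2.3) driven by $w^\varepsilon=\bar B^\varepsilon+\int\beta^\varepsilon\bar u\,dt$. This process differs from $w$ by a bounded drift, so it is a Brownian motion under an equivalent measure whose density and inverse density have all moments.

Evaluate the solution of (2.9) on $w^\varepsilon$, and denote the resulting integrand by $Z^\varepsilon$. The definition of $L^*$ gives

$$F^\varepsilon-\int_0^TL(\bar u)\,dt\le V(0)+\int_0^T\langle Z^\varepsilon,d\bar B^\varepsilon\rangle .$$

Consequently,

$$\bar{\mathbb E}\Big[\mathcal E\Big(-\varepsilon\int\langle\psi,d\bar B\rangle\Big)_T\Big(F^\varepsilon-\int_0^TL(\bar u)\,dt\Big)\Big]\le V(0)$$

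for both signs of $\varepsilon$, with equality at $\varepsilon=0$. The derivative at zero therefore vanishes. The computation at the end of Lemma 3.1 now yields $Z=\sigma^\top\bar q$.

By (3.3) with $\psi=0$,

$$\langle\bar q(t),y_0\rangle=\bar{\mathbb E}[\Theta\mid\mathcal F_t],\qquad \Theta=\langle\varphi_x,y(T)\rangle+\int_t^T\partial\ell[y]\,ds.\tag{3.7}$$

The coefficients of (3.2) and the derivatives of $\varphi$ and $\ell$ are bounded. Hence $|\bar q|\le K$ and $|Z|\le K$.

*Step 2: dependence on the segment.* Fix $t$ and a unit vector $y_0$. Restart (2.3) at time $t$ from a deterministic segment $\eta$, and solve (2.9) on $[t,T]$ with the reward accumulated after $t$. We mark the resulting objects by a superscript $\eta$. Step 1 gives $|Z^\eta|\le K$. In terms of $w$, the variational equation is

$$dy=\big(\partial b[y]+\sigma\,\partial\beta[y]\,\bar u^\eta\big)ds+\partial\sigma[y]\,dw.\tag{3.8}$$

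Let $\Gamma^\eta=\mathcal E(\int_t^\cdot\langle\beta^\eta\bar u^\eta,dw\rangle)_T$. Uniqueness, independence of the increments of $w$ and (3.7) show that

$$\langle\bar q(t),y_0\rangle=\mathbb E[\Gamma^\eta\Theta^\eta]\big|_{\eta=x_t}.$$

Let $\mathsf d=\|\eta-\eta'\|$. The following estimates hold in $L^i(\mathbb P)$ for each fixed $i\ge2$.

First, the Burkholder–Davis–Gundy and Gronwall inequalities bound $\sup_{s\ge t}|x^\eta(s)-x^{\eta'}(s)|$ by $K\mathsf d$. The same bound follows for $F^\eta-F^{\eta'}$. It also follows for the $L^2(t,T)$ norms of the differences of the coefficients and of their first derivatives.

Second, since $Z^\eta$ is bounded, the two generators in (2.9), evaluated at $Z^\eta$, differ by at most $K|\beta^\eta-\beta^{\eta'}|$. The stability estimate for Lipschitz backward equations [6] bounds $(\int_t^T|Z^\eta-Z^{\eta'}|^2ds)^{1/2}$ by $K\mathsf d$. Since $\nabla L^*$ is Lipschitz, the same holds for $\bar u^\eta-\bar u^{\eta'}$.

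Third, subtract the two equations (3.8) and apply the Hölder and Gronwall inequalities. This bounds $\sup|y^\eta-y^{\eta'}|$, and hence $\Theta^\eta-\Theta^{\eta'}$, by $K\mathsf d$. The inequality

$$|\Gamma^\eta-\Gamma^{\eta'}|\le(\Gamma^\eta+\Gamma^{\eta'})\,|\log\Gamma^\eta-\log\Gamma^{\eta'}|$$

gives the same bound for the densities.

Thus $\eta\mapsto\mathbb E[\Gamma^\eta\Theta^\eta]$ is bounded and Lipschitz. Since $z=\beta^\top\sigma^\top\bar q$, this proves (3.5).

If the delay is additive, the values of $\eta$ on $[-\delta,0)$ enter the state equation only through the integrals in (3.6). They do not enter (3.8) directly, because the derivative of $b_1$ multiplies $y(s-\delta)$, which is zero for $s<t+\delta$. The same argument therefore works with $\mathsf d$ equal to the bracket in (3.6). $\square$

Define the unobserved part of the adjoint process and the remaining defect by

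$$R=\beta^\top Q-p,\qquad \gamma(t)=\mathbb E^u\Big[\int_t^Tg\,ds\,\Big|\,\mathcal G_t\Big],$$

with $\gamma$ right-continuous. By Lemma 3.1, $\hat R=0$.

From now on, all stopping times are $(\mathcal G_t)$-stopping times bounded by $T$. We use repeatedly that $\int_\tau^Tf\,ds$ and $\int_\tau^T\hat f\,ds$ have the same conditional expectation given $\mathcal G_\tau$.

**Lemma 3.3.** *There is a structural constant $K_1$ such that $0\le V(0)-J(u)\le K_1$ and, for every stopping time $\tau$,*

$$\mathbb E^u\Big[\int_\tau^T(|R|^2+g)\,ds\,\Big|\,\mathcal G_\tau\Big]\le K_1,\tag{3.9}$$

$$\mathbb E^u\Big[\int_\tau^T|R|^2ds\,\Big|\,\mathcal G_\tau\Big]\le K_1\big(e^u(\tau)+\gamma(\tau)\big).\tag{3.10}$$

*Proof.* Put

$$D(t)=V(t)-P(t)-\int_0^t\ell\,ds,\qquad \zeta=Z-Q,\qquad \lambda=L^*(z)-\langle z,u\rangle+L(u).$$

By (2.5) and (2.9),

$$dD=-\lambda\,dt+\langle\zeta,dB\rangle-\langle\tilde Q,dW\rangle,\qquad D(T)=0.$$

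Lemma 3.2 gives $0\le\lambda\le K$. Hence $0\le D\le K$, which proves the first assertion, and

$$\mathbb E^u\Big[\int_\tau^T|\zeta|^2ds\,\Big|\,\mathcal F_\tau\Big]\le\mathbb E^u\Big[\Big(\int_\tau^T\lambda\,ds\Big)^2\,\Big|\,\mathcal F_\tau\Big]\le K.\tag{3.11}$$

Since $\beta^\top Q=z-\beta^\top\zeta$, we have

$$z-p=(z-\hat z)+\widehat{\beta^\top\zeta},\qquad R=(z-p)-\beta^\top\zeta.\tag{3.12}$$

Also, $\nabla L^*$ takes values in $U$, so

$$|\lambda-g|\le\operatorname{diam}(U)\,|z-p|.\tag{3.13}$$

Estimate (3.9) follows from (3.11)–(3.13) and the boundedness of $z$ and $\lambda$.

To prove (3.10), combine (3.12), (3.13) and $0\le D\le K$ with Young's inequality. For a structural constant $\nu$, we get

$$2D\lambda\le Kg+|z-\hat z|^2+\tfrac12\widehat{|\zeta|^2}+\nu D^2 .$$

Itô's formula for $e^{\nu s}D(s)^2$ then gives

$$\mathbb E^u\Big[\int_\tau^Te^{\nu s}|\zeta|^2ds\,\Big|\,\mathcal G_\tau\Big]\le\mathbb E^u\Big[\int_\tau^Te^{\nu s}\Big(Kg+|z-\hat z|^2+\tfrac12\widehat{|\zeta|^2}\Big)ds\,\Big|\,\mathcal G_\tau\Big].$$

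Because we condition on $\mathcal G_\tau$, the last term on the right contributes exactly half of the left side. Absorbing it, we find

$$\mathbb E^u\Big[\int_\tau^T|\zeta|^2ds\,\Big|\,\mathcal G_\tau\Big]\le K\big(e^u(\tau)+\gamma(\tau)\big).$$

Together with (3.12), this proves (3.10). $\square$

Now let $v\in\mathcal U_{ad}$ be a second control, and put

$$\Delta=v-u,\qquad a(t)=\int_0^t|\Delta|^2ds,\qquad \alpha=\mathbb E^ua(T),$$

$$\Gamma=\mathcal E\Big(\int\langle\beta\Delta,dB\rangle\Big),\qquad M=\Gamma-1 .$$

Then $\Gamma$ is the density process of $\mathbb P^v$ with respect to $\mathbb P^u$, and $a(T)\le K$.

We shall use Lenglart's inequality [18, Proposition IV.4.7] in the following form. Let $S\ge0$ be right-continuous and adapted. Let $A$ be continuous, increasing and adapted, with $A(0)=0$. If $\mathbb ES(\tau)\le\mathbb EA(\tau)$ for all stopping times $\tau$, then

$$\mathbb E\sup_tS(t)^{1/2}\le3\,\mathbb EA(T)^{1/2}.$$

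**Lemma 3.4.** *There is a structural constant $K_2$ such that*

$$\mathbb E^uM(T)^2\le K_2\alpha,\qquad \alpha\le K_2\,\mathbb E^va(T).\tag{3.14}$$

*Moreover, let $f\ge0$ be $(\mathcal G_t)$-progressive, and suppose that $\mathbb E^u[\int_\tau^Tf\,ds\mid\mathcal G_\tau]\le\vartheta$ for a constant $\vartheta$ and all stopping times $\tau$. Then*

$$\mathbb E^u\int_0^TfM^2dt\le K_2\,\vartheta\,\alpha.\tag{3.15}$$

*Proof.* Let $A=\int_0^\cdot|\beta\Delta|^2ds$, so that $A\le K_0^2a\le K$. In particular, $\sup|M|$ has moments of all orders. The drift of $M^4$ is $6M^2\Gamma^2dA$, which is at most $12(M^2+M^4)\,dA$. Apply Itô's formula to $e^{-12A}M^4$, and use that $M^2$ is a submartingale:

$$\mathbb E^u\big[e^{-12A(\tau)}M(\tau)^4\big]\le12\,\mathbb E^u\int_0^\tau M^2dA\le12\,\mathbb E^u\big[M(\tau)^2A(\tau)\big].$$

By the Cauchy–Schwarz inequality,

$$\mathbb E^uM(\tau)^4\le K\,\mathbb E^ua(\tau)^2 .$$

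Let $S$ be the optional projection of $M^4$ on $(\mathcal G_t)$. It is right-continuous, and $\mathbb E^uS(\tau)\le K\mathbb E^ua(\tau)^2$. The process $a$ is adapted to $(\mathcal G_t)$, so Lenglart's inequality applies in the observation filtration. It yields

$$\mathbb E^u\sup_tS(t)^{1/2}\le K\alpha.\tag{3.16}$$

Since $\mathbb E^u[M(t)^2\mid\mathcal G_t]\le S(t)^{1/2}$, the first inequality in (3.14) follows. Exchanging $u$ and $v$ in it gives $\mathbb E^v(\Gamma(T)^{-1}-1)^2\le K\mathbb E^va(T)$. Therefore

$$\alpha=\mathbb E^va(T)+\mathbb E^v\big[a(T)(\Gamma(T)^{-1}-1)\big]\le K\,\mathbb E^va(T),$$

by the Cauchy–Schwarz inequality and $a(T)^2\le Ka(T)$.

Finally, let $\tau_l=\inf\{t:S(t)^{1/2}>l\}\wedge T$ for $l>0$. Then

$$
\begin{aligned}
\mathbb E^u\int_0^TfM^2dt&\le\mathbb E^u\int_0^TfS^{1/2}dt\le\int_0^\infty\mathbb E^u\Big[\mathbf 1_{\{\tau_l<T\}}\int_{\tau_l}^Tf\,dt\Big]dl\\
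&\le\vartheta\int_0^\infty\mathbb P^u(\tau_l<T)\,dl\le\vartheta\,\mathbb E^u\sup_tS(t)^{1/2}.
\end{aligned}
$$

Now (3.16) gives (3.15). $\square$

We are ready to prove the main result.

*Proof of Theorem 2.1.* Under $\mathbb P^v$ we have $dB=dB^v+\beta\Delta\,dt$. The integrals $\int\langle Q,dB^v\rangle$ and $\int\langle\tilde Q,dW\rangle$ are $\mathbb P^v$-martingales, because $\Gamma(T)\in L^2(\mathbb P^u)$. Taking the $\mathbb P^v$-expectation of (3.1), we obtain

$$J(v)-J(u)=\mathbb E^v\int_0^T\big(\langle\beta^\top Q,\Delta\rangle-L(v)+L(u)\big)dt.$$

Put $I=\langle p,\Delta\rangle-L(v)+L(u)$. Since $\hat R=0$ and $\Delta$ is observation-adapted, $\mathbb E^u\int_0^T\langle R,\Delta\rangle dt=0$. Hence

$$J(v)-J(u)=\mathbb E^u\int_0^T\Gamma I\,dt+\mathbb E^u\int_0^TM\langle R,\Delta\rangle\,dt.\tag{3.17}$$

Consider the first term. Applying (2.7) to $v$ and then to $u$, we get

$$I\le g-\tfrac\mu2|v-u^+|^2\le g-\tfrac\mu4|\Delta|^2+\tfrac\mu2|u-u^+|^2\le2g-\tfrac\mu4|\Delta|^2.$$

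By the Cauchy–Schwarz inequality, (3.9) and (3.15),

$$\Big|\mathbb E^u\int_0^T\Gamma g\,dt-\mathcal R(u)\Big|\le\big(K_1K_2\,\mathcal R(u)\,\alpha\big)^{1/2}.\tag{3.18}$$

Set $c=\mu/(16K_2)$. Using (3.14), we conclude that

$$\mathbb E^u\int_0^T\Gamma I\,dt\le2\mathcal R(u)+K\big(\mathcal R(u)\,\alpha\big)^{1/2}-4c\,\alpha.\tag{3.19}$$

For the second term, let $\rho$ be any stopping time. Apply the Cauchy–Schwarz inequality, first conditionally on $\mathcal G_t$ and then with respect to $dt\otimes\mathbb P^u$. This gives

$$\Big|\mathbb E^u\int_0^\rho M\langle R,\Delta\rangle\,dt\Big|\le\alpha^{1/2}\Big(\mathbb E^u\int_0^\rho\widehat{|R|^2}\,M^2dt\Big)^{1/2}.\tag{3.20}$$

Now choose

$$\varepsilon_0=\frac{c^2}{2K_1K_2},\qquad \rho=\inf\big\{t:\max(e^u(t),\gamma(t))>\varepsilon_0\big\}\wedge T .$$

On $\{\tau<\rho\}$ we have $e^u(\tau)+\gamma(\tau)\le2\varepsilon_0$. By (3.10), the process $f(t)=\widehat{|R|^2}(t)\mathbf 1_{\{t<\rho\}}$ therefore satisfies the assumption of Lemma 3.4 with $\vartheta=2K_1\varepsilon_0$. So the right side of (3.20) is at most $c\,\alpha$.

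After $\rho$, we use the boundedness of $\Delta$ together with (3.9) and (3.14):

$$\Big|\mathbb E^u\int_\rho^TM\langle R,\Delta\rangle\,dt\Big|\le K\Big(\mathbb E^u\int_\rho^T|R|^2dt\Big)^{1/2}\big(\mathbb E^uM(T)^2\big)^{1/2}\le K\big(\mathbb P^u(\rho<T)\,\alpha\big)^{1/2}.$$

The process $\gamma$ is a nonnegative supermartingale with $\gamma(0)=\mathcal R(u)$. The maximal inequality gives

$$\mathbb P^u(\rho<T)\le\Pi(u)+\mathcal R(u)/\varepsilon_0 .$$

Inserting these bounds and (3.19) into (3.17), we arrive at

$$J(v)-J(u)\le2\mathcal R(u)-3c\,\alpha+K\big((\mathcal R(u)+\Pi(u))\,\alpha\big)^{1/2}.$$

Young's inequality yields (2.11). $\square$

## 4 A sufficient maximum principle

Put $\Pi^*=\sup_{u\in\mathcal U_{ad}}\Pi(u)$. We call the sensor *accurate* if $\Pi^*=0$. For a step size $\theta\in(0,1]$ and any $u_0\in\mathcal U_{ad}$, define the damped successive approximations

$$u_{i+1}=(1-\theta)u_i+\theta u_i^+ .\tag{4.1}$$

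Each step requires the linear adjoint equations and one conditional expectation, all for a known control.

**Theorem 4.1.** *Let Hypotheses 2.1 and 2.2 hold. There are structural constants $\theta\in(0,1]$ and $\omega\in(0,1)$ with the following properties.*

*(a) For every sensor, every optimal control is an extremal, and every extremal $u$ satisfies $J^*-J(u)\le C\Pi^*$. The iterates (4.1) satisfy*

$$J^*-J(u_i)\le K\omega^i+C\Pi^* .$$

*(b) If the sensor is accurate, there is a unique optimal control $u^*\in\mathcal U_{ad}$, and it is the only extremal. In particular, the maximum principle is necessary and sufficient. For every initial control $u_0$,*

$$J^*-J(u_i)+\mathbb E^{u^*}\int_0^T|u_i-u^*|^2dt\le K\omega^i .$$

*Proof.* (a) Take $v=(1-\theta)u+\theta u^+$ in (3.17). Convexity of $L$ gives $I\ge\theta g$, and (2.7) gives $\alpha\le2\theta^2\mathcal R(u)/\mu$. By (3.20) with $\rho=T$, together with (3.9) and (3.15), the last term of (3.17) is at most $K\alpha$ in absolute value. Using (3.18), we obtain

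$$J(v)-J(u)\ge\theta\mathcal R(u)-K\theta\big(\mathcal R(u)\,\alpha\big)^{1/2}-K\alpha\ge\theta(1-K\theta)\mathcal R(u).$$

Fix a structural $\theta$ so small that

$$J(v)-J(u)\ge\tfrac\theta2\,\mathcal R(u).\tag{4.2}$$

Then an optimal control must have $\mathcal R(u)=0$. The bound for extremals is immediate from (2.11).

Let $d_i=J^*-J(u_i)$. By (2.11), $\mathcal R(u_i)\ge d_i/C-\Pi^*$. With $\omega=1-\theta/(2C)$, inequality (4.2) gives

$$d_{i+1}-C\Pi^*\le\omega\,(d_i-C\Pi^*).$$

Lemma 3.3 shows that $d_0\le K_1$, and (a) follows.

(b) Now $d_i\le K\omega^i$, and $J(u_i)$ is nondecreasing. For $j>i$, inequalities (2.11) and (4.2) give

$$c\,\mathbb E^{u_i}\int_0^T|u_j-u_i|^2dt\le C\mathcal R(u_i)\le\frac{2C}{\theta}\,d_i .$$

The controls are bounded, and the densities $d\mathbb P^{u_0}/d\mathbb P^{u_i}$ are uniformly bounded in $L^2(\mathbb P^{u_i})$. The Cauchy–Schwarz inequality therefore gives

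$$\mathbb E^{u_0}\int_0^T|u_j-u_i|^2dt\le K\omega^{i/2}.$$

Hence $u_i$ converges in $L^2(dt\otimes\mathbb P^{u_0})$ to some $u^*\in\mathcal U_{ad}$. By boundedness and equivalence of the measures, it also converges in $L^2(dt\otimes\mathbb P^{u^*})$.

By (3.14), $d\mathbb P^{u_i}/d\mathbb P^{u^*}\to1$ in $L^2(\mathbb P^{u^*})$. Since $L$ is bounded and continuous, $J(u_i)\to J(u^*)$. Thus $u^*$ is optimal, and it is an extremal by (a).

For any extremal $u$ and any $v\in\mathcal U_{ad}$, inequality (2.11) reads

$$c\,\mathbb E^u\int_0^T|v-u|^2dt\le J(u)-J(v).$$

Taking $v=u^*$ shows that $u=u^*$. Taking $u=u^*$ and $v=u_i$ gives the stated rate. $\square$

We now give conditions on the coefficients which make $\Pi^*$ small or zero. Let $h_0:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with bounded derivative, and strongly monotone:

$$\langle h_0(x)-h_0(y),x-y\rangle\ge|x-y|^2 .\tag{4.3}$$

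The identity map is an example. In the rest of this section, constants may also depend on the Lipschitz constant of $h_0$.

**Theorem 4.2.** *Let Hypothesis 2.1 hold. There are positive constants $\kappa_*,\delta_*,c_*$, depending only on the structural data and on $h_0$, such that the following hold for every $\kappa\ge\kappa_*$.*

*(a) For every delay, the sensor $h=\kappa h_0(x(t))$ satisfies $\Pi^*\le e^{-c_*\kappa^2}$. Consequently every extremal $u$ satisfies*

$$J^*-J(u)\le Ce^{-c_*\kappa^2}.$$

*(b) If $b$ is affine in $(x,x')$ and $\sigma,\beta$ depend only on $t$, then $h=\kappa x(t)$ is accurate for every delay.*

*(c) If $|b|\le K_0$ and $0\le\delta\le\delta_*$, then $h=\kappa h_0(x(t))$ is accurate.*

*(d) Suppose that $|b|\le K_0$ and the delay is additive. If $N\ge\max(1,\delta/\delta_*)$ and $\delta_j=j\delta/N$, then the following sensor is accurate:*

$$h=\kappa\Big(h_0(x(t)),\ b_1(x(t-\delta_0)),\dots,b_1(x(t-\delta_{N-1}))\Big).$$

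*Proof.* Fix $u$. A conditional variance is half the mean squared distance between two conditionally independent copies. Hence (3.5) and the triangle inequality give

$$\mathbb E^u\big[|z(s)-\hat z(s)|^2\,\big|\,\mathcal G_s\big]\le K\,\mathbb E^u\big[\|x_s-\chi\|^2\,\big|\,\mathcal G_s\big]\tag{4.4}$$

for almost every $s$ and every $\mathcal G_s$-measurable segment $\chi$.

(a) We use a high-gain approximate filter of the type studied by Picard [17]:

$$d\check x(t)=b\big(t,\check x(t),\check x(t-\delta)\big)dt+dY(t)-\kappa h_0(\check x(t))\,dt,\qquad \check x=\xi\ \text{ on }[-\delta,0].$$

It is adapted to $(\mathcal G_t)$. Put

$$\Sigma=\int_0^T|x-\check x|^2dt,\qquad \mathcal M=\int_0^\cdot\langle x-\check x,\ \sigma\,dB-dW\rangle .$$

Then $\langle\mathcal M\rangle_T\le K_3\Sigma$, where $K_3=K_0^2+1$. Itô's formula for $|x-\check x|^2$ and (4.3) give

$$0\le(K-2\kappa)\Sigma+K+2\mathcal M(T).$$

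For large $\kappa$, it follows that

$$\kappa\Sigma\le K+2\mathcal M(T),\qquad\text{and hence}\qquad \mathbb E^u\Sigma\le K/\kappa.\tag{4.5}$$

The supermartingale $\mathcal E(\kappa\mathcal M/(2K_3))$ has expectation at most one. Inserting (4.5), we get

$$\mathbb E^u\exp\Big(\frac{\kappa^2\Sigma}{8K_3}\Big)\le e^{K\kappa}.$$

By (4.4) with $\chi=\check x_s$, we have $e^u(t)\le K\,\mathbb E^u[\Sigma\mid\mathcal G_t]$. Jensen's inequality and Doob's maximal inequality now give

$$\Pi(u)\le\exp\big(K\kappa-\varepsilon_0\kappa^2/K\big).$$

This proves (a).

(b) Under $\mathbb P$, the state is an affine function of $w$, and $w$ is independent of $Y$. By Bayes' formula, the $\mathbb P^u$-conditional law of $w|_{[0,s]}$ given $\mathcal G_s$ has a density with respect to Wiener measure proportional to

$$\exp\Big(\int_0^s\langle\beta u,dw\rangle+\kappa\int_0^s\langle x,dY\rangle-\frac{\kappa^2}2\int_0^s|x|^2dt\Big).$$

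For a fixed observation path, the first two terms are affine in $w$. The conditional law is therefore Gaussian, and its covariance does not depend on that path.

Thus the conditional variance of $x_s$ in the norm $\|\cdot\|$ is deterministic. It equals its own expectation, which is at most $\mathbb E^u\|x_s-\check x_s\|^2$. Apply (4.4) with $\chi$ equal to the conditional mean, and then (4.5). We obtain

$$e^u(t)\le K\,\mathbb E^u\Sigma\le K/\kappa .$$

(c) By (4.3), $h_0$ is a bijection with a 1-Lipschitz inverse. Fix $t$, assume $\kappa\ge1$, and for $s\ge t+1/\kappa$ put

$$\tilde x(s)=h_0^{-1}\big(Y(s)-Y(s-1/\kappa)\big).$$

Then

$$|\tilde x(s)-x(s)|\le K\kappa\int_{s-1/\kappa}^s|x(s')-x(s)|\,ds'+|W(s)-W(s-1/\kappa)|.$$

All coefficients of (2.1) are now bounded, so

$$\mathbb E^u\big[|\tilde x(s)-x(s)|^2\,\big|\,\mathcal F_t\big]\le K/\kappa.\tag{4.6}$$

For $s\ge t+\delta+1/\kappa$, use (4.4) with $\chi=\tilde x_s$. For the remaining $s\ge t$, use $|z|\le K$. This gives

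$$e^u(t)\le K(\delta+1/\kappa).$$

(d) Fix $t$ and let $s\ge t+\delta/N+1/\kappa$. The first block of the sensor estimates $x(s)$ as in (4.6).

During $[s-\delta/N,s]$, the block with lag $\delta_j$ reads $b_1(x(\cdot))$ on $[s-\delta_{j+1},s-\delta_j]$. These intervals cover $[s-\delta,s]$. Concatenate the observation increments of these blocks over $[s-\delta/N,s]$, in the order $j=N-1,\dots,0$, and divide by $\kappa$. The result is the $\mathcal G_s$-measurable function

$$l\longmapsto\int_{-\delta}^lb_1(x(s+s'))\,ds'+\kappa^{-1}\tilde W(l+\delta),\qquad -\delta\le l\le0,$$

where $\tilde W$ is an $n$-dimensional Brownian motion independent of $\mathcal F_t$.

The integral in (3.6) is therefore estimated in the supremum norm with conditional mean square error at most $K\delta/\kappa^2$. Repeating the argument for (4.4) with (3.6) in place of (3.5), we obtain

$$\mathbb E^u\big[|z(s)-\hat z(s)|^2\,\big|\,\mathcal G_t\big]\le K/\kappa .$$

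Using $|z|\le K$ for the remaining $s\ge t$, we conclude that

$$e^u(t)\le K(\delta/N+1/\kappa).$$

In (b), (c) and (d), the bounds hold almost surely for each $t$. By right-continuity they hold simultaneously for all $t$. They are uniform in $u$, and they are at most $\varepsilon_0$ if $\kappa_*$ is large and $\delta_*$ is small. $\square$

**Remark 4.1.** Part (c) includes ordinary nonlinear diffusions with bounded drift, by taking $\delta=0$. For nonlinear dynamics with a long delay and a sensor of the present state only, we have proved the exponentially small bound in (a). We do not know whether exact sufficiency holds in that case.

**Remark 4.2.** The iteration (4.1) assumes that the adjoint equations and the conditional expectation are computed exactly. We do not analyse their discretization.

## 5 Two examples

In both examples the state is scalar, $\xi=0$, $U=[-1,1]$, and

$$J(v)=\mathbb E^v\Big[-10\cos x(T)-\frac12\int_0^Tv(t)^2dt\Big].$$

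### 5.1 Example 1: the role of the sensor

Let $T=\pi$ and consider

$$dx(t)=\big(a\sin x(t-\delta)+v(t)\big)dt+dB^v(t).$$

The terminal reward is not concave, so the usual sufficient condition does not apply. Hypothesis 2.1 holds for every $a$, the drift is bounded, and the delay is additive.

With the sensor $h=\kappa x(t)$ and large $\kappa$, every extremal is optimal up to $Ce^{-c_*\kappa^2}$. If $\delta\le\delta_*$, or if we add the measurements in Theorem 4.2(d), there is exactly one extremal. It is the optimal control, and (4.1) converges to it.

Now take $h=\kappa\cos x(t)$, a multiple of the sensor in the first example of [20], and let $u=0$. The reflection $w\mapsto-w$ sends $x$ to $-x$ and preserves $Y$, $\mathbb P^u$ and $\Xi$. By uniqueness in (3.1), it sends $Q$ to $-Q$. Hence $p=\hat Q=0$, and $u=0$ is an extremal for every $\kappa$.

If $a=0$, then

$$J(0)=-10e^{-\pi/2},\qquad J(1)=10e^{-\pi/2}-\pi/2 .$$

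For a constant control and a fixed driving noise, the delay term changes $x(T)$ by at most $\pi|a|$. Thus, for $|a|\le0.03$,

$$J(1)-J(0)\ge20e^{-\pi/2}-\pi/2-20\pi|a|>\tfrac12 .$$

This extremal stays a fixed distance from optimality at every gain. In particular, the term $\Pi(u)$ cannot be removed from Theorem 2.1.

### 5.2 Example 2: delay in the control

Let $\delta=\pi$ and $T=2\pi$, and consider

$$dx(t)=\mathbf 1_{\{t>\pi\}}\big(v(t-\pi)\,dt+dB^v(t)\big),\qquad dY(t)=\kappa x(t)\,dt+dW(t).$$

For $t\le\pi$, the maximum condition of [20] requires $u(t)$ to maximize

$$v\mapsto v\,\mathbb E^u[q(t+\pi)\mid\mathcal G_t]-v^2/2$$

over $U$. For $t>\pi$, it requires $u(t)=0$.

Take $u=0$. Then $\tilde Q=0$ and $q(t)=10\,\mathbb E^u[\sin x(T)\mid\mathcal F_t]$. For $t\le\pi$, the variable $x(T)$ is centered Gaussian and independent of $\mathcal G_t$. Hence $\mathbb E^u[q(t+\pi)\mid\mathcal G_t]=0$, and $u=0$ satisfies the maximum condition. However,

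$$J(\mathbf 1_{[0,\pi]})-J(0)=20e^{-\pi/2}-\pi/2>2$$

for every $\kappa$. The dynamics and the sensor are linear, so the sufficiency obtained from Theorems 4.1 and 4.2(b) does not extend to delayed controls.
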